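# WALM: a quasi-polynomial local method for learning one personal model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative learning of personal models, each agent of a network balances its own convex loss against agreement with its neighbors. Existing methods compute all models together, although an agent usually wants only its own. We ask how many single-neighbor interactions that one model costs when the network is arbitrarily large. Let $\kappa$ be the ratio of coupling strength to strong convexity. For quadratic losses, random walks give a cost polynomial in $\kappa$. For other losses, even accelerated methods involve a neighborhood whose size can be exponential in $\sqrt\kappa$. We present WALM, a walk-based local method whose cost is quasi-polynomial: $(\kappa/\epsilon)^{O(\log^3\kappa)}$ interactions give relative error $\epsilon$, in degree-weighted mean square over the agents. This holds on every undirected network, in every dimension, and for all strongly convex losses. The proof replaces the network by its random walks, at the price of a condition number $O(\log^2\kappa)$. We then show that the average over agents cannot be dropped. For the worst-placed agent the cost is exponential in $\kappa^{1/4}$, and we give upper and lower bounds whose exponents match up to logarithmic factors.

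## I. Learning one personal model

Let $n$ agents sit at the nodes of a connected, undirected network, with agent $i$ holding a differentiable loss $f_i:\mathbb R^p\to\mathbb R$. Their personal models $\theta^*=(\theta_1^*,\dots,\theta_n^*)$ solve

$$\min_{\theta_1,\dots,\theta_n}\ \frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\sum_i f_i(\theta_i),\tag{1}$$

where $W$ is symmetric, positive on the edges, and zero elsewhere. Write $w_i=\sum_jW_{ij}$, $P_{ij}=W_{ij}/w_i$, and $\pi_i=w_i/\sum_jw_j$. Our only assumption on the losses is that, for a known $\kappa\ge2$,

$$f_i\text{ is strongly convex with modulus at least }w_i/\kappa.\tag{2}$$

The solution is characterized by

$$\theta_i^*=R_i\big((P\theta^*)_i\big),\qquad R_i(x):=\arg\min_\theta\ \frac{f_i(\theta)}{w_i}+\frac12\|\theta-x\|^2,\tag{3}$$

and each $R_i$ is a contraction with factor $\beta=\kappa/(1+\kappa)$.

Almeida and Xavier [1] solve (3) with DJAM, an asynchronous Jacobi method, and measure its cost in single-neighbor interactions. Their error bound shrinks by $\beta$ each time every edge has been used, so their count grows with the network. Yet in their own application a sensor needs only the field value at its location. We ask what this one model costs.

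An agent may address itself or any agent $j$ that it has already discovered. In one *interaction* it obtains either

- a neighbor of $j$, drawn from row $j$ of $P$; or
- the minimizer of $f_j(\theta)/w_j+\frac\lambda2\|\theta-x\|^2$, for an $x$ and a $\lambda>0$ of its choice.

Relaying these requests along edges multiplies our counts by a polynomial in $\kappa$ and $\log(1/\epsilon)$, which the bounds absorb. Throughout, $0<\epsilon\le1/2$, and all hidden constants are absolute.

**Closest related works.** Problem (1) is studied in [1], [2]. Its optimal number of communication rounds is of order $\sqrt\kappa\log(1/\epsilon)$ [3], [4]. Running such a method for one agent involves everyone within that distance, and on an expander their number is exponential in $\sqrt\kappa$. Local methods based on decay of correlations [5] also read a whole ball.

For quadratic losses the maps $R_i$ are affine, and composing them along a random walk gives an unbiased estimate of a Jacobi iterate. This is the von Neumann–Ulam idea, which underlies the sublinear-time linear solvers of [6]. It fails for nonlinear $R_i$.

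Nonlinear fixed points and nested expectations can be estimated by multilevel sampling [7], [8], but the guarantees deteriorate rapidly with the horizon, which here is of order $\kappa$. For scalar optimal stopping, [9] obtains a cost polynomial in the horizon and exponential in a power of $1/\epsilon$. For general convex losses in (1), we know of no earlier bound that is independent of $n$ and subexponential in $\sqrt\kappa$.

**Contributions.** We prove three bounds, none of which depends on $n$ or on Lipschitz constants of the gradients.

1. WALM reaches relative error $\epsilon$, in mean square over $i\sim\pi$, with $(\kappa/\epsilon)^{O(\log^3\kappa)}$ interactions, in any dimension (Theorem 1). It reduces (1) to a polylogarithmic number of stages, each made of separate problems on single random walks.
2. If all models lie in the unit ball, *every* agent can reach error $\epsilon$ with $(T/\epsilon)^{O(\kappa^{1/4}\log T)}$ interactions, where $T=\lceil(\kappa+1)\log(2/\epsilon)\rceil$ (Theorem 2).
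3. Some agents need $\frac12(2\epsilon)^{-\kappa^{1/4}/26}$ interactions, whatever the method (Theorem 3).

Thus, for large $\kappa$, the logarithm of the worst-case cost is $\kappa^{1/4}\log(1/\epsilon)$ up to a factor $O(\log^2T)$, and the average agent is almost exponentially better off.

These are complexity results. Unlike DJAM, our methods need $\kappa$, and their constants are too large for practice. The lower bound uses a very large dimension. We do not know whether polynomially many interactions suffice for the average agent.

**Other related work.** Lemma 1 combines two classical facts about reversible chains: the Markov type 2 inequality [10] and the variance bound for additive functionals [11]. Preconditioning in a larger space is the auxiliary space method [12], and graph preconditioners were used for scalar convex diffusions in [13]. Our sampling recursion follows [7], [14]; recursive evaluation of iterates also appears in [15].

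Theorem 2 combines martingale control variates [16] with progressive hedging [17], in a metric chosen for this problem. Theorem 3 uses additive secret sharing, a gradual transfer suggested by the Zeno effect [18], and an interpolation of contractions like that of [19].

## II. WALM

The obvious local method substitutes (3) into itself $\kappa\log(1/\epsilon)$ times and replaces each average by a sample mean. Because $R_i$ is nonlinear, each level uses several samples, and the cost is exponential in $\kappa$.

Our idea is to give every random walk its own copy of the models that it visits. The copies on one walk are coupled at all time scales, with strength inversely proportional to the scale. This coupling imitates the network so well that different walks rarely need to be reconciled.

Set $h_i=f_i/w_i-\|\cdot\|^2/(2\kappa)$, which is convex, and $K=(1+1/\kappa)I-P$. The optimality condition of (1) is

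$$(K\theta^*)_i+\nabla h_i(\theta_i^*)=0\quad\text{for all }i.\tag{4}$$

We use the inner product $\langle\theta,\theta'\rangle=\sum_i\pi_i\theta_i^\top\theta_i'$, for which $P$ is self-adjoint.

**Walks.** In Sections II and III, $T=2^\ell$ is the largest power of two not exceeding $\kappa$, and $X=(X_0,\dots,X_{T-1})$ is the walk with transition matrix $P$ and $X_0\sim\pi$. A *walk function* $y$ assigns to each walk a sequence $y_0,\dots,y_{T-1}\in\mathbb R^p$. We put

$$\langle y,y'\rangle=\frac1T\,\mathbb E\sum_t y_t^\top y_t'.$$

The isometry $J$ copies models onto walks, and its adjoint averages the copies:

$$(J\theta)_t=\theta_{X_t},\qquad (J^*y)_i=\frac1T\sum_t\mathbb E[y_t\mid X_t=i].$$

Let $\Pi=JJ^*$. Split the times into consecutive blocks of length $2^j$, and let $E_j$ replace each entry of a sequence by the mean of its block. The coupling along a walk is

$$G=\sum_{j=1}^{\ell}2^{-j}(E_{j-1}-E_j)+2^{-\ell}E_\ell .$$

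The projections in this formula are mutually orthogonal and sum to $I$, so $I/T\preceq G\preceq I/2$. Write $\|y\|_G^2=\langle y,Gy\rangle$ and $\|z\|_*^2=\langle z,G^{-1}z\rangle$.

**The ideal iteration.** With $\eta=1/(28\ell)$, define

$$Q=JKJ^*+\frac1{2\ell}(I-\Pi)G(I-\Pi),\qquad \Lambda=G-\eta Q .$$

Define $\Psi$ separately on each walk by

$$\Psi(z)=\arg\min_y\ \frac12y^\top Gy-z^\top y+\eta\sum_th_{X_t}(y_t).\tag{5}$$

The ideal iteration is $z\leftarrow\Lambda\Psi(z)$. Its nonlinear part $\Psi$ involves one walk only. The part $\Lambda$, which reconciles different walks, is linear and can be sampled without bias.

**Sampling.** A *procedure* $y$ takes a walk and returns a random sequence. We write $\bar y$ for its mean given the walk. Norms of procedures also average over their internal randomness.

WALM is a sequence of procedures $y^k$, starting from $y^{-1}=0$, with integer parameters $B$ and $r$. On a walk $X$, procedure $y^k$ does the following.

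1. For each $0\le j<k$, it averages $B\,16^{k-j}$ independent unbiased estimates of $\Lambda(\bar y^j-\bar y^{j-1})$ at $X$. These estimates call $y^j$ and $y^{j-1}$.
2. It adds the averages. The sum $\hat z^k$ is an unbiased estimate of $z^k:=\Lambda\bar y^{k-1}$.
3. It returns $\Psi(\hat z^k)$, computed with relative error $2^{-r}$.

Agent $i$ draws a walk from $X_0=i$, calls $y^k$ on it for a suitable $k$, and takes entry $0$ as its estimate $\hat\theta_i$.

## III. Proof of convergence for WALM

We first compare the coupling along walks with the network. This is where the symmetry of $W$ matters.

**Lemma 1.** *On every undirected network,*

$$J^*GJ\preceq2\ell K\qquad\text{and}\qquad JKJ^*\preceq9\ell G .$$

*Proof.* By stationarity, $J^*E_jJ=\phi_j(P)$, where

$$\phi_j(\xi)=4^{-j}\sum_{0\le t,t'<2^j}\xi^{|t-t'|}.$$

The eigenvalues $\xi$ of $P$ lie in $[-1,1]$. There $\phi_j\le1$, and $1-\xi^t\le t(1-\xi)$ gives

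$$1-\phi_j(\xi)\le2^j(1-\xi).\tag{6}$$

We also have $2^j(1-\xi)\phi_j(\xi)\le2$. For $0\le\xi<1$, bound each row of the double sum by $(1+\xi)/(1-\xi)$. For $\xi<0$, the double sum equals $2^j+2\sum_{t=1}^{2^j-1}(2^j-t)\xi^t$. This is at most $2^j$, because the terms alternate, decrease in size, and start negative. Since $2^j\le\kappa$, it follows that

$$2^j\phi_j(\xi)\,(1-\xi+1/\kappa)\le3.\tag{7}$$

Now $G\preceq\sum_{j=1}^\ell2^{-j}(I-E_j)+2^{-\ell}I$. By (6),

$$J^*GJ\preceq\ell(I-P)+(2/\kappa)I\preceq2\ell K .$$

Likewise $G^{-1}\preceq\sum_{j=1}^\ell2^jE_{j-1}+2^\ell E_\ell$, so (7) gives

$$J^*G^{-1}J\preceq(6\ell+3)K^{-1}\preceq9\ell K^{-1}.$$

This says that $\|G^{-1/2}JK^{1/2}\|^2\le9\ell$. The adjoint operator has the same norm, which is the second claim. ∎

**Lemma 2.** *Let $y^*=J\theta^*$ and $z^*=\Lambda y^*$. Then $\Psi(z^*)=y^*$ and, for every walk function $z$,*

$$\|\Lambda\Psi(z)-z^*\|_*\le\Big(1-\frac1{112\,\ell^2}\Big)\|z-z^*\|_* .$$

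*Proof.* The optimality condition of (5) is $(Gy)_t+\eta\nabla h_{X_t}(y_t)=z_t$. Since $Qy^*=JK\theta^*$, equation (4) shows that $(y^*,z^*)$ satisfies it. Subtracting two such conditions and using the monotonicity of $\nabla h_i$ gives, on each walk and hence in mean square,

$$\|\Psi(z)-\Psi(z')\|_G\le\|z-z'\|_*.\tag{8}$$

By Lemma 1, $\|\Pi y\|_G^2\le2\ell\langle y,JKJ^*y\rangle$. Therefore

$$\|y\|_G^2\le2\|(I-\Pi)y\|_G^2+2\|\Pi y\|_G^2\le4\ell\langle y,Qy\rangle .$$

In the other direction, $\|(I-\Pi)y\|_G^2\le2\|y\|_G^2+2\|\Pi y\|_G^2$ gives

$$Q\preceq3JKJ^*+G/\ell\preceq28\ell G .$$

Hence $0\preceq\Lambda\preceq(1-1/(112\ell^2))G$, and so $\|\Lambda y\|_*\le(1-1/(112\ell^2))\|y\|_G$. Combine this with (8). ∎

The next lemma bounds the cost of sampling. We state it for any law of the walk and any Euclidean norms on a single walk, because Section IV uses it again.

**Lemma 3.** *Let $\Lambda$ be linear, let $\Psi$ act on each walk separately, and let $y^*=\Psi(z^*)$ and $z^*=\Lambda y^*$. Suppose that, for some $0<\delta\le1$ and $A\ge2$:*

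- **(C1)** *$\|\Lambda\Psi(z)-z^*\|_*\le(1-\delta)\|z-z^*\|_*$ for all $z$, and $\|z^*\|_*,\|y^*\|\le A$.*
- **(C2)** *On each walk, $\Psi$ is $A$-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$, and $Ar$ interactions evaluate it with relative error $2^{-r}$.*
- **(C3)** *For any procedure $y$, there is an unbiased estimate of $\Lambda\bar y$ with $*$-norm at most $A\|y\|$. It uses at most $A$ calls of $y$ and $A$ further interactions.*

*Then, for suitable $B$, $r$ and $k$, the procedure $y^k$ satisfies $\|y^k-y^*\|\le\epsilon$ and uses $(A/\epsilon)^{O(\delta^{-1}\log(A/\delta))}$ interactions.*

*Proof.* Put $q=1-\delta/2$ and $B=\lceil(32A^4/\delta)^2\rceil$. Let $k^\star$ be the least integer with $2A^2q^{k^\star}\le\epsilon$, and $r$ the least integer with $3A^22^{-r}\le\delta q^{k^\star}/4$. We show by induction on $k\le k^\star$ that

$$\|z^k-z^*\|_*\le Aq^k,\qquad\|y^k-\Psi(z^k)\|\le\tfrac\delta2q^k.\tag{9}$$

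These bounds imply $\|y^k-y^*\|\le2A^2q^k$, an inequality that also holds for $k=-1$.

The first bound in (9) holds for $z^0=0$. By (C3) and Jensen's inequality, $\Lambda$ has norm at most $A$. So, for $k\ge1$,

$$\|z^k-z^*\|_*\le\|\Lambda\Psi(z^{k-1})-z^*\|_*+A\|\bar y^{k-1}-\Psi(z^{k-1})\|\le(1-\delta)Aq^{k-1}+\tfrac\delta2Aq^{k-1}=Aq^k .$$

For the second bound, let $j<k$. Since $q\ge1/2$,

$$\|y^j-y^{j-1}\|\le4A^2q^{j-1}\le8A^2q^k2^{k-j}.$$

The estimates in step 1 are independent given the walk. Averaging them gives

$$\|\hat z^k-z^k\|_*\le\sum_{j<k}\frac{8A^3q^k2^{k-j}}{\sqrt B\,4^{k-j}}\le\frac{8A^3q^k}{\sqrt B}\le\frac{\delta q^k}{4A}.$$

Thus $\|\Psi(\hat z^k)-\Psi(z^k)\|\le\delta q^k/4$. Also $\|\Psi(\hat z^k)\|\le1+A^2+A\le3A^2$, so the inexact evaluation adds at most $\delta q^k/4$. This proves (9).

Finally, let $H=100AB$. We claim that $y^k$ uses at most $ArH^k$ interactions. By induction, one estimate at level $j$ costs at most $3A\cdot ArH^j$. The cost of $y^k$ is then at most

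$$Ar\Big(1+3AB\sum_{j<k}16^{k-j}H^j\Big)\le ArH^k,$$

because the sum is at most $32H^{k-1}$ for $k\ge1$. Now use $k^\star=O(\delta^{-1}\log(A/\epsilon))$. ∎

We can now prove the main result.

**Theorem 1 (quasi-polynomial cost for the average agent).** *Assume (2). With $(\kappa/\epsilon)^{O(\log^3\kappa)}$ interactions, WALM gives any agent $i$ an estimate $\hat\theta_i$, and these estimates satisfy*

$$\sum_i\pi_i\,\mathbb E\|\hat\theta_i-\theta_i^*\|^2\le\epsilon^2\sum_i\pi_i\|\theta_i^*\|^2 .$$

*Proof.* Replacing each $f_i$ by $f_i(c\,\cdot)/c^2$ divides the solution and all iterates by $c$. It therefore suffices to prove the bound $\epsilon^2$ when $\|y^*\|\le1$. We check the conditions of Lemma 3, with $\delta=1/(112\ell^2)$ and $A=O(T^3)$.

Condition (C1) follows from Lemma 2 and $\|z^*\|_*\le\|y^*\|_G\le1$.

For (C2), inequality (8) gives the Lipschitz constant $\sqrt T$. To evaluate (5), start from $y=0$ and repeat

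$$y_t\leftarrow\operatorname{prox}_{\eta h_{X_t}}\big(((I-G)y+z)_t\big)\quad\text{for all }t\text{ simultaneously.}$$

Each proximal step is one interaction, with $\lambda=1/\eta-1/\kappa$. The sweep contracts by $1-1/T$, so $T^2r$ interactions suffice.

For (C3), we first estimate $\Pi\bar y$ on a walk $X$. For each $t$, draw a uniform time $t'$ and grow a new walk $X'$ in both directions from $X'_{t'}=X_t$. By reversibility, both directions are drawn with $P$. Call $y$ on $X'$ and return entry $t'$. This estimate is unbiased. When $X$ is stationary, $X'$ is stationary and independent of $t'$, so the estimate has norm $\|y\|$.

To estimate $JPJ^*\bar y$, do the same after moving from $X_t$ to a random neighbor. The operator $\Lambda$ is a bounded combination of $G$, $\Pi$, $JPJ^*$, $G\Pi$, $\Pi G$ and $\Pi G\Pi$. Composing the estimates uses $O(T^2)$ calls and $O(T^3)$ further interactions, and gives $*$-norm $O(\sqrt T)\|y\|$.

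The left side of the claimed inequality is at most $T\|y^k-y^*\|^2$. Apply Lemma 3 with accuracy $\epsilon/\sqrt T$. ∎

## IV. The worst-placed agent

A walk started at a fixed agent is not stationary, and Lemma 1 no longer applies to it. We now find the cost for such an agent, assuming $\max_j\|\theta_j^*\|\le1$.

**Upper bound.** Fix $i$ and let $T=\lceil(\kappa+1)\log(2/\epsilon)\rceil$. Define Jacobi iterates backwards by $V_T=0$ and $V_t(j)=R_j((PV_{t+1})(j))$. Then $\|V_t(j)\|\le2$ and $\|V_0(i)-\theta_i^*\|\le\beta^T\le\epsilon/2$.

Let $X_0=i,X_1,\dots,X_T$ be a walk. Given $u_0,\dots,u_{T-1}$, define $x=S(u)$ by

$$v_T=0,\qquad x_t=v_{t+1}+u_t,\qquad v_t=R_{X_t}(x_t).$$

The choice $u_t^*=(PV_{t+1})(X_t)-V_{t+1}(X_{t+1})$ cancels the randomness of each step and gives $x_t^*=(PV_{t+1})(X_t)$. Let $D$ be the orthogonal projection

$$(Du)_t=\mathbb E[u_t\mid X_0,\dots,X_{t+1}]-\mathbb E[u_t\mid X_0,\dots,X_t].$$

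Then $Du^*=u^*$ and $Dx^*=0$.

In this section the coupling is $G=(I+C)/2$, where $C_{tt'}=\rho^{|t-t'|}$ and $\rho=1-\kappa^{-1/2}$. Note that $I/2\preceq G\preceq TI$. Entries at different times of walk functions in the range of $D$ are uncorrelated. Since $G$ has unit diagonal,

$$DGD=D.\tag{10}$$

**Lemma 4.** *Fix a walk. Let $u$ be the difference of two inputs of $S$, let $x$ be the difference of their outputs, and put $\mathcal E=2u^\top x$. Then*

$$u^\top u\le\mathcal E,\qquad x^\top x\le T^2u^\top u,\qquad x^\top G^{-1}x\le6\sqrt\kappa\,\mathcal E .$$

*Proof.* Let $v$ also denote a difference. By (2), $v_t^\top(x_t-v_t)\ge\|v_t\|^2/\kappa$. Expanding $\|v_{t+1}\|^2=\|x_t-u_t\|^2$ and summing over $t$ gives

$$\mathcal E\ge\sum_t\big(\|u_t\|^2+\|x_t\|^2-\|v_t\|^2\big)\ge\sum_t\Big(\|u_t\|^2+\|x_t-v_t\|^2+\frac2\kappa\|v_t\|^2\Big).\tag{11}$$

This proves the first claim. The second follows from $\|x_t\|\le\sum_{t'}\|u_{t'}\|$.

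For the third, $C$ is the covariance of a first-order autoregression, so

$$x^\top C^{-1}x=\|x_{T-1}\|^2+\frac1{1-\rho^2}\sum_{t<T-1}\|x_t-\rho x_{t+1}\|^2 .$$

Here $x_{T-1}=u_{T-1}$ and

$$x_t-\rho x_{t+1}=u_t+(1-\rho)v_{t+1}-\rho(x_{t+1}-v_{t+1}).$$

Since $(1-\rho)^2=1/\kappa$ and $1-\rho^2\ge\kappa^{-1/2}$, inequality (11) gives $x^\top C^{-1}x\le3\sqrt\kappa\,\mathcal E$. Finally, $G^{-1}\preceq2C^{-1}$. ∎

**Theorem 2 (cost for every agent).** *Assume (2) and $\max_j\|\theta_j^*\|\le1$. Every agent $i$ can compute $\hat\theta_i$ with $\mathbb E\|\hat\theta_i-\theta_i^*\|^2\le\epsilon^2$ using $(T/\epsilon)^{O(\kappa^{1/4}\log T)}$ interactions.*

*Proof.* Let $\gamma=1/(3\kappa^{1/4})$. By Lemma 4, the map $u\mapsto Gu+\gamma S(u)$ is $\frac12$-strongly monotone and $2T$-Lipschitz on each walk, so it is invertible. Define

$$\Psi(z)=(u,x),\quad\text{where }x=S(u)\text{ and }Gu+\gamma x=z,$$

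$$\Lambda(u,x)=\gamma x+GD(Gu-\gamma x).$$

By (10), $z^*=Gu^*+\gamma x^*$ is a fixed point of $\Lambda\Psi$.

We first prove contraction. Let $z,u,x$ denote differences from $z^*,u^*,x^*$, and let $z^+=\Lambda(u,x)$. Put $\mathcal E=2\langle u,x\rangle$ and $\tilde u=DGu$. Then

$$\|z\|_*^2=\|u\|_G^2+\gamma^2\|x\|_*^2+\gamma\mathcal E.\tag{12}$$

We have $z^+=G\tilde u+\gamma(I-GD)x$. Expanding with (10) gives

$$\|z^+\|_*^2=\|\tilde u\|^2+\gamma^2\big(\|x\|_*^2-\|Dx\|^2\big),\qquad\|u\|_G^2=\|\tilde u\|^2+\|u-\tilde u\|_G^2 .$$

Hence the decrease $\Delta=\|z\|_*^2-\|z^+\|_*^2$ is at least $\|u-\tilde u\|_G^2+\gamma\mathcal E$.

By Lemma 4 and $G\succeq I/2$, we have $\gamma^2\|x\|_*^2\le\mathcal E$ and

$$\|\tilde u\|^2\le2\|u\|^2+2\|u-\tilde u\|^2\le2\mathcal E+4\|u-\tilde u\|_G^2 .$$

Substituting in (12),

$$\|z\|_*^2\le4\mathcal E+5\|u-\tilde u\|_G^2\le5\Delta/\gamma .$$

So the contraction in (C1) holds with $\delta=\gamma/10$.

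The other conditions hold with $A$ polynomial in $T$.

- The entries of $u^*$ and $x^*$ have norm at most 4.
- Identity (12), applied on one walk to any two points, bounds the Lipschitz constant of $\Psi$.
- The iteration $u\leftarrow u-(Gu+\gamma S(u)-z)/(8T^2)$, started at zero, contracts squared distances by $1-1/(16T^2)$. It costs $T$ interactions per step and evaluates $\Psi$.
- Entry $t$ of $Du$ is estimated by calling $u$ on two walks, resampled after $X_{t+1}$ and after $X_t$, and subtracting their entries at time $t$. Both walks have the original law, so the estimate has norm at most $2\|u\|$.

Apply Lemma 3 with accuracy $\epsilon/(2\sqrt T)$. If the procedure returns $(\hat u,\hat x)$, output $R_i(\hat x_0)$. Its root mean square distance from $R_i(x_0^*)=V_0(i)$ is at most $\epsilon/2$. ∎

**Lower bound.** We build a tree whose root model encodes a bit that few leaves cannot reveal. The first lemma lets a chain of convex losses apply a nonlinear map with little loss of amplitude.

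**Lemma 5.** *Let $(x_a)$ and $(y_a)$ be finite families of unit vectors in two orthogonal subspaces, with $y_a^\top y_b\ge x_a^\top x_b$ for all $a,b$. For each integer $L\ge2$ there are $L$ closed convex cones such that projecting on them in turn sends every $x_a$ to $\cos^L(\pi/(2L))\,y_a$.*

*Proof.* Put $\varphi_0=\pi/(2L)$ and $v_a(\varphi)=x_a\cos\varphi+y_a\sin\varphi$. Let the $l$th cone be generated by the vectors $v_a(\varphi)$ with $\varphi=l\varphi_0$. We have

$$v_a(\varphi-\varphi_0)=v_a(\varphi)\cos\varphi_0-v_a'(\varphi)\sin\varphi_0,$$

$$v_a'(\varphi)^\top v_b(\varphi)=\sin\varphi\cos\varphi\,(y_a^\top y_b-x_a^\top x_b)\ge0,$$

with equality for $b=a$. So $-v_a'(\varphi)$ lies in the polar cone and is orthogonal to $v_a(\varphi)$. The projection of $v_a(\varphi-\varphi_0)$ is therefore $v_a(\varphi)\cos\varphi_0$. Projections on cones commute with positive scalings, which completes the proof. ∎

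Fix an integer $N\ge2$. A *gate* is a complete binary tree of height $2N$ with a *secret* $s$ in a finite abelian group $\Gamma$. Each internal vertex independently draws a uniform pair $(s_0,s_1)$ with $s_0+s_1=s$. It writes $s_c$ on the edge to its child $c\in\{0,1\}$. The *word* $\sigma$ of a vertex is the sequence written between it and the top of the gate.

Each leaf word is the secret of a new gate over the group $\Gamma^{2N}$, whose top is that leaf. We stack $d$ layers of gates in this way, starting from $\Gamma=\mathbb Z_2$.

**Lemma 6.** *The joint law of the words of fewer than $2^d$ bottom leaves does not depend on the top secret.*

*Proof.* We use induction on $d$, for all groups; the case $d=0$ is trivial. Given the leaf words of the top gate, the stacks below them are independent. At most one stack contains $2^{d-1}$ or more of the chosen leaves. By induction, the chosen words in every other stack have a law that does not depend on that stack's secret. The secret of the exceptional stack is a single leaf word, which is uniform whatever the top secret is. ∎

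We next encode the vertices of a gate as vectors. Let $e_*$, $e_s$, $e_{0,s}$, $e_{1,s}$, for $s\in\Gamma$, be orthonormal. Put $\alpha=1/(\sqrt2N)$ and $b_k=\alpha\min\{k,2N-k\}$. Define

$$(g_k,\alpha_k)=\begin{cases}(e_*,\ \alpha),&k\le N,\\(e_{s_0+s_1},\ 2\alpha),&k>N,\end{cases}$$

and the unit vectors

$$\psi_k(s_0,s_1)=\sqrt{1-2b_k^2}\;g_k+b_k(e_{0,s_0}+e_{1,s_1}),$$

$$\psi_k^c(s_0,s_1)=\frac{\psi_k(s_0,s_1)+\alpha_k(e_{c,s_c}-e_{1-c,s_{1-c}})}{\sqrt{1+2\alpha_k^2}}.$$

Then

$$\tfrac12(\psi_k^0+\psi_k^1)=(1+2\alpha_k^2)^{-1/2}\,\psi_k.\tag{13}$$

The *code* of a vertex at height $k$ is $e_\sigma\otimes\psi_k(s_0,s_1)$, where the $e_\sigma$ are orthonormal. A leaf has code $e_\sigma\otimes e_*$; for notation, give it any pair with sum $s$. The top has code $e_s$, which we identify with its code as a leaf of the gate above. Apart from this identification, different heights and layers use orthogonal subspaces.

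The word and pair of a child determine $s$, and hence the word and pair of its parent.

**Lemma 7.** *For $1\le k\le2N$ and $c\in\{0,1\}$, let $a$ range over the possible words and pairs of child $c$ of a vertex at height $k$. Let $x_a$ be the child's code, and let $y_a=e_\sigma\otimes\psi_k^c(s_0,s_1)$ be formed from the parent's word and pair. These families satisfy the hypothesis of Lemma 5.*

*Proof.* All inner products $y_a^\top y_b$ are nonnegative, since each is a sum of squared coefficients. If $a$ and $b$ have different words, then $x_a^\top x_b=0$. If they have the same word and the same secret, then $y_a=y_b$.

It remains to consider equal words and different secrets. The children's pairs then agree in at most one entry, and the parents have the same $s_c$.

If $k\le N$, then $x_a^\top x_b\le1-b_{k-1}^2$. The vectors $y_a$ and $y_b$ differ only in a component with coefficient $b_{k-1}/\sqrt{1+2\alpha^2}$. So $y_a^\top y_b\ge1-b_{k-1}^2$.

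If $k>N$, then $x_a^\top x_b\le b_{k-1}^2$; for $k=N+1$, this uses $b_N^2=1/2$. The common component $e_{c,s_c}$ gives

$$y_a^\top y_b\ge\frac{(b_{k-1}+\alpha)^2}{1+8\alpha^2}\ge b_{k-1}^2,$$

because $4\alpha b_{k-1}\le2/N\le1$. ∎

**Theorem 3 (the exponent $1/4$ is optimal).** *Let $\kappa\ge16$ and $\epsilon\le10^{-3}$. There are a dimension $p$, a weighted tree of maximum degree three, and a finite family of instances on it with the following properties.*

*Each instance satisfies (2), has Lipschitz gradients, and has $\max_j\|\theta_j^*\|\le1$. Every randomized method that makes fewer than*

$$\tfrac12(2\epsilon)^{-\kappa^{1/4}/26}$$

*interactions has root mean square error above $\epsilon$ at the root on some instance. This holds even if the method knows the tree, may address any agent, and receives that agent's entire loss.*

*Proof.* Take $N=\lfloor\kappa^{1/4}\rfloor$ and $d=\lfloor\frac N{12}\log\frac1{2\epsilon}\rfloor\ge1$. Subdivide each edge of the stack of gates by $L=N^2$ new agents. Assign a convex set $\mathcal C_i$ to each agent:

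- the new agents on an edge receive, from child to parent, the cones given by Lemmas 5 and 7;
- each bottom leaf receives the singleton containing its code;
- every other agent receives $\mathbb R^p$.

Only the sets of the bottom leaves depend on the random choices. For a large $\Omega$, give the edges at depth $l$ the weight $\Omega^l$, and let

$$f_i(\theta)=\frac{w_i}2\Big(\frac{\|\theta\|^2}\kappa+\Omega\operatorname{dist}(\theta,\mathcal C_i)^2\Big).$$

These losses satisfy (2) and have Lipschitz gradients. Every $R_i$ maps the unit ball into itself, so $\max_j\|\theta_j^*\|\le1$.

As $\Omega\to\infty$, $R_i(x)$ tends to the projection of $\beta x$ on $\mathcal C_i$. The row of $P$ at each non-leaf tends to the uniform law on its children. The maps in (3) are $\beta$-contractions in the maximum norm and converge pointwise, so their fixed points converge. The convergence is uniform over the finitely many instances.

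The limit is computed from the leaves up. By Lemma 5 and (13), each gate vertex holds a positive multiple of its code, with a factor that depends only on its depth. The root holds $\varrho e_s$, where

$$\varrho=\Big(\beta^{L+1}\cos^L\frac\pi{2L}\Big)^{2Nd}\prod_{k=1}^{2N}(1+2\alpha_k^2)^{-d/2}.$$

Using $-\log\beta\le N^{-4}$ and $-\log\cos\varphi\le\varphi^2$ on $[0,1]$, we get

$$-\log\varrho\le2Nd\Big(\frac2{N^2}+\frac{\pi^2}{4N^2}\Big)+\frac{5d}{2N}\le\frac{12d}N .$$

Hence $\varrho\ge2\epsilon$.

Suppose that a method makes fewer than $2^d$ interactions. Fix its random coins and those used to draw neighbors. Each possible transcript then specifies the words of a fixed set of fewer than $2^d$ leaves. By Lemma 6, it has the same probability for $s=0$ and $s=1$.

The output thus has the same law in both cases. Since $\|\varrho e_0-\varrho e_1\|=\sqrt2\varrho$, its root mean square distance from $\varrho e_s$ is at least $\varrho/\sqrt2$ on some instance. For $\Omega$ large enough, its error on that instance exceeds $\varrho/2\ge\epsilon$.

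Finally, $N\ge\frac23\kappa^{1/4}$ gives $2^d\ge\frac12(2\epsilon)^{-\kappa^{1/4}/26}$. ∎

The root of this tree has a tiny weight $\pi_i$, which is why Theorems 1 and 3 are compatible.

## V. Field estimation example

**Setup.** We return to the application in [1], [20]. Sensors occupy the nodes of a vertex-transitive network with weighted degree $w$. The field has a Gaussian prior with negative log-density

$$\frac12\sum_{i<j}W_{ij}\|\theta_i-\theta_j\|^2+\frac m2\sum_i\|\theta_i\|^2,$$

up to a constant. Sensor $i$ observes $\mu_i=\theta_i+\nu_i$, where the noises $\nu_i$ are independent and identically distributed.

**MAP estimation.** With a differentiable convex noise penalty $\phi$, such as Huber's, the MAP estimate solves (1) for

$$f_i(\theta)=\phi(\mu_i-\theta)+\frac m2\|\theta\|^2 .$$

Condition (2) holds with $\kappa=\max\{2,w/m\}$.

**Results: every sensor is an average sensor.** The law of the data is invariant under the symmetries of the network, and WALM treats all sensors alike. After averaging over the data, all terms in each sum of Theorem 1 are therefore equal. Provided that $\theta_i^*$ has a finite second moment, every sensor obtains

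$$\mathbb E\|\hat\theta_i-\theta_i^*\|^2\le\epsilon^2\,\mathbb E\|\theta_i^*\|^2$$

with $(\kappa/\epsilon)^{O(\log^3\kappa)}$ interactions, however many sensors there are.
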